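# COMPATIBLE GREEDY-POLYHEDRA AND MULTIFLOWS IN GRAPHS WITH TWO GROUP LABELLINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov showed that two partitions of the terminals of an undirected network give two compatible greedy-polyhedra, and he derived the Karzanov–Lomonosov multiflow theorem from this. We replace the partitions by labellings of the edges in two arbitrary groups. We pack, under integer edge capacities, walks between terminals that are non-zero in both labellings.

The vectors of terminal loads again form the intersection of two compatible greedy-polyhedra, and a minimax formula holds. An inner eulerian network has a half-integral optimal packing, and an integral one if no circuit has a label of order two. For two non-trivial groups, the integer problem in inner eulerian graphs with unit capacities is polynomial (with group operations at unit cost) if neither group has an element of order two. Otherwise it is NP-hard.

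In an eulerian network every vertex of the intersection is realized by a half-integral packing. An integral one need not exist, even for two partitions. This disproves a conjecture of Sadli and Sebő.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph, possibly with loops and parallel edges, with *terminals* $T\subseteq V$ and *capacities* $c:E\to\mathbf Z_+$. Degrees are counted with capacities, and loops count twice. Vertices of $V-T$ are *inner*. We call $c$ *eulerian* if all degrees are even, and *inner eulerian* if the inner ones are. The set of edges with exactly one end in $X\subseteq V$ is denoted by $\delta X$.

We use the terminology of [Ka2]. A pair $\pi=(A,B)$ of disjoint subsets of $T$ has the vector $\chi_\pi$, equal to $1$ on $A$, $-1$ on $B$ and $0$ elsewhere. Write $\pi\preceq\pi'$ if $\chi_\pi\le\chi_{\pi'}$. Rounding $(\chi_\pi+\chi_{\pi'})/2$ towards zero defines $\pi\wedge\pi'$, and rounding it away from zero defines $\pi\vee\pi'$. A function $f$ on pairs is *submodular* if

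$$f(\pi)+f(\pi')\ge f(\pi\wedge\pi')+f(\pi\vee\pi'). \tag{1}$$

Its *greedy-polyhedron* (bisubmodular polyhedron) is $Q_f:=\{r\in\mathbf R^T:\chi_\pi r\le f(\pi)\text{ for all }\pi\}$.

A pair $\pi$ is *$f$-closed* if $f(\pi')>f(\pi)$ for all $\pi'\succ\pi$. Let $\pi-\pi'$ arise from $\pi$ by deleting the elements that occur in $\pi'$. Submodular functions $f,f'$ are *compatible* if

$$f(\pi)+f'(\pi')\ge f(\pi-\pi')+f'(\pi'-\pi) \tag{2}$$

whenever $\pi$ is $f$-closed, $\pi'$ is $f'$-closed, and one of them has an empty second member.

The application of compatibility in [Ka2] concerns paths whose ends are separated by each of two partitions of $T$. There each partition gives a greedy-polyhedron, and both polyhedra are built from the cut function of $G$. We ask whether this structure, and the integrality theorem derived from it, survive when the two conditions depend on the route taken and not only on its ends.

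Give every edge two opposite *arcs* $a,\bar a$. A *labelling* $\gamma$ in a group $\Gamma$ assigns elements of $\Gamma$ to the arcs, with $\gamma(\bar a)=\gamma(a)^{-1}$. The group may be infinite or non-abelian. The label $\gamma(W)$ of a walk is the product along it. The walk is *zero* if $\gamma(W)=1$, and *non-zero* otherwise. A *$T$-walk* has both ends in $T$, and they may coincide. A *trail* repeats no edge, and a *circuit* is a simple cycle, possibly a loop.

Fix labellings $\gamma_1,\gamma_2$ in groups $\Gamma_1,\Gamma_2$, and call a $T$-walk *good* if it is non-zero in both. A *multiflow* gives nonnegative weights to finitely many good walks so that each edge $e$ carries weight at most $c(e)$, every traversal being counted. Its *value* is the total weight. Its *load* $r(s)$ at $s\in T$ is the total weight of walk ends at $s$.

A partition of $T$ is encoded by $\gamma(uv):=p(u)^{-1}p(v)$, where $p:V\to\Gamma$ has the classes as its level sets on $T$. The non-zero $T$-walks are then those joining different classes. Other labellings express parity, winding numbers or homotopy.

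**Definition.** A *potential* for $\gamma$ is a map $\tau:X_\tau\to\Gamma$, where $X_\tau\subseteq V$. Let $F_\tau$ consist of the edges $uv$ inside $X_\tau$ with $\tau(u)\gamma(uv)\ne\tau(v)$. The *cost* of $\tau$ is

$$\kappa(\tau):=c(\delta X_\tau)+2c(F_\tau).$$

Let $\pi(\tau):=(A,B)$, where $A$ and $B$ consist of the terminals in $X_\tau$ with $\tau(s)=1$ and $\tau(s)\ne1$, respectively. Put

$$f(\pi):=\min\{\kappa(\tau):\pi(\tau)\succeq\pi\}. \tag{3}$$

We write $f_i$ for the function obtained from $\gamma_i$, and $f_i(A)$ for $f_i(A,\emptyset)$.

**Theorem 1.** *The functions $f_1,f_2$ are submodular and compatible. The load vectors of multiflows form the polytope $Q_{f_1}\cap Q_{f_2}$.*

Thus loads attainable for each labelling separately are attainable for both at once. Integrality depends on the following condition:

(4) no circuit of $G$ has a label of order two under $\gamma_1$ or under $\gamma_2$.

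It holds for partitions, for torsion-free groups and for groups of odd order.

**Theorem 2.** *The maximum value of a multiflow is $M/2$, where*

$$M:=\min\{f_1(Z)+f_2(T-Z):Z\subseteq T\}.$$

*If $c$ is inner eulerian, the maximum is attained by a half-integral multiflow. If (4) holds as well, it is attained by an integral one.*

By doubling $c$, denominator $4$ suffices for all integer capacities and all groups. For two partitions, Theorem 2 is the theorem of Karzanov and Lomonosov [KL].

Here is a special case. Let $T=\{s,t\}$ in an inner eulerian graph with one labelling satisfying (4). Then $k$ edge-disjoint non-zero $s$–$t$ trails exist if and only if there are $k$ edge-disjoint $s$–$t$ paths and, separately, $k$ edge-disjoint non-zero $T$-trails.

**Theorem 3.** *If $c$ is eulerian, every vertex of $Q_{f_1}\cap Q_{f_2}$ is the load vector of a half-integral multiflow.*

Hence denominator $4$ also suffices for every linear objective on the loads. The next two results show that these statements are sharp.

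**Theorem 4.** *Fix non-trivial groups $\Gamma_1,\Gamma_2$. Consider the problem of finding a maximum number of edge-disjoint good trails in an inner eulerian graph.*

*(i) If neither group has an element of order two, the problem is solvable in polynomial time, with group operations and equality tests at unit cost.*

*(ii) Otherwise it is NP-hard. In this case there is also a graph with unit capacities, not inner eulerian, that has no half-integral maximum multiflow.*

**Theorem 5.** *Let $G$ be eulerian, let $c\equiv1$, and let the labellings encode two partitions of $T$ with two classes each. There is such an instance on 12 vertices in which some vertex of $Q_{f_1}\cap Q_{f_2}$ is not the load vector of an integral multiflow. For such instances it is NP-hard to maximize $wr$ over the load vectors of integral multiflows, even for $w\in\{0,1\}^T$.*

Sadli and Sebő [SS, Conjecture 5] conjectured that, for two partitions in an eulerian graph, all vertices of this polytope are realized by edge-disjoint paths. Theorem 5 refutes this.

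The closest earlier result beyond partitions is due to Akhmedov and Babenko [AB]. For odd walks between distinct terminals, they proved a minimax formula and the half-integrality assertion of Theorem 2, by applying [KL] to a double cover. For finite groups such a covering argument gives denominator $|\Gamma_1||\Gamma_2|$ in inner eulerian networks. It gives no bound for infinite groups.

For a single labelling, vertex-disjoint non-zero paths are governed by the theorem of Chudnovsky et al. [CGG]. For cycles non-zero in two labellings [HJW], and for non-zero paths between two sets [CGH], there are half-integral Erdős–Pósa theorems. These concern vertex capacities and simple cycles or paths, which we do not treat.

Section 2 studies the polyhedra. Section 3 packs trails for one labelling and then merges two packings; the merging replaces the locking theorem used in [FKS, Ka2]. Section 4 completes the proofs of Theorems 1–3, and Section 5 proves Theorems 4 and 5.

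## 2. Dual solutions

Write $\tau(v)=*$ for $v\notin X_\tau$, and put $*g:=*$ for $g\in\Gamma$. Define a metric on $\Gamma\cup\{*\}$ by $d(*,g)=1$, and $d(g,h)=2$ for distinct $g,h\in\Gamma$. It is invariant under right multiplication. The *length* of an edge $uv$ is

$$\ell_\tau(uv):=d(\tau(u)\gamma(uv),\tau(v)).$$

Then $\kappa(\tau)=\sum_e c(e)\ell_\tau(e)$. The vector $\chi_\tau:=\chi_{\pi(\tau)}$ satisfies $\chi_\tau(s)=1-d(1,\tau(s))$.

If $W$ is a non-zero $T$-walk from $s$ to $t$, the triangle inequality gives $2=d(\gamma(W),1)\le d(1,\tau(s))+\ell_\tau(W)+d(\tau(t),1)$. That is,

$$\ell_\tau(W)\ge\chi_\tau(s)+\chi_\tau(t). \tag{5}$$

The empty potential shows that $f(\emptyset,B)=0$. Hence

$$Q_f=\{r\ge0:\chi_\tau r\le\kappa(\tau)\text{ for all }\tau\}. \tag{6}$$

Summing (5) over a multiflow shows that its load vector lies in $Q_{f_1}\cap Q_{f_2}$.

We use the standard operations of $k$-submodular relaxations (cf. [IWY]). Say that $x,y\in\Gamma\cup\{*\}$ *clash* if they are distinct elements of $\Gamma$. Put $x\sqcap y:=x$ if $x=y$, and $x\sqcap y:=*$ otherwise. Put $x\sqcup y:=*$ if they clash, and $x\sqcup x=x\sqcup *=*\sqcup x:=x$. Applied pointwise to potentials, these operations satisfy

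$$\ell_\tau(e)+\ell_\sigma(e)\ge\ell_{\tau\sqcap\sigma}(e)+\ell_{\tau\sqcup\sigma}(e)\quad\text{for each edge }e. \tag{7}$$

To check (7), note that both operations commute with right multiplication. Let $[x,x']$ be $1$ if $x=x'\ne*$, and $0$ otherwise, so that $d(x,x')=[x,x]+[x',x']-2[x,x']$. Then (7) amounts to

$$[x,x']+[y,y']\le[x\sqcap y,x'\sqcap y']+[x\sqcup y,x'\sqcup y']+n,$$

where $n$ counts the clashes among the two pairs $(x,y)$ and $(x',y')$. If the left side is $2$, then either all four elements are equal or $n=2$. If it is $1$ and $n=0$, the second term on the right is $1$.

(2.1) *The functions $f_1,f_2$ are submodular and compatible.*

**Proof.** Inspection of a single terminal gives $\pi(\tau\sqcap\sigma)\succeq\pi(\tau)\wedge\pi(\sigma)$ and $\pi(\tau\sqcup\sigma)\succeq\pi(\tau)\vee\pi(\sigma)$. The operations $\wedge,\vee$ are monotone under $\preceq$. So (7), applied to potentials attaining (3), gives (1).

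Let $\pi$ be $f_1$-closed and $\pi'$ be $f_2$-closed. Let $\tau,\sigma$ attain $f_1(\pi),f_2(\pi')$, with domains $X,Y$. Closedness forces $\pi(\tau)=\pi$ and $\pi(\sigma)=\pi'$. Restrict $\tau$ to $X-Y$ and $\sigma$ to $Y-X$. The resulting pairs are $\pi-\pi'$ and $\pi'-\pi$. The sets $F_\tau,F_\sigma$ can only shrink, and

$$c(\delta(X-Y))+c(\delta(Y-X))\le c(\delta X)+c(\delta Y).$$

This proves (2). •

The integrality in the next statement is Cunningham's (see [SS]). We also need to locate the odd coordinates.

(2.2) *Let $c$ be eulerian, and let $r$ be a vertex of $Q_{f_1}\cap Q_{f_2}$. Then $r$ is integral. For each $i$ there is a potential $\tau$ for $\gamma_i$ with $\chi_\tau r=\kappa(\tau)$ that is defined at every terminal $s$ with $r(s)$ odd.*

**Proof.** Both $f_i$ are even-valued. Fix $i$, and call $\pi$ *tight* if $\chi_\pi r=f_i(\pi)$. Tight pairs are closed under $\wedge$ and $\vee$. Take a maximal chain $\pi_0=(\emptyset,\emptyset),\pi_1,\dots,\pi_k$ of tight pairs under componentwise inclusion.

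We claim that the differences $\chi_{\pi_j}-\chi_{\pi_{j-1}}$ span $\chi_\pi$ for every tight $\pi$. Maximality gives $(\pi\vee\pi_k)\vee\pi_k=\pi_k$. Hence $\pi\wedge\pi_k$ and $\pi\vee\pi_k$ are included in $\pi_k$. Any tight $\rho$ included in $\pi_k$ satisfies $(\rho\wedge\pi_j)\vee\pi_{j-1}\in\{\pi_{j-1},\pi_j\}$ for all $j$, so $\chi_\rho$ is a sum of differences. The claim follows from $\chi_\pi=\chi_{\pi\wedge\pi_k}+\chi_{\pi\vee\pi_k}-\chi_{\pi_k}$.

Thus $r$ solves a nonsingular square system with even right-hand sides, whose rows are differences from the two chains. Each column has at most one entry $\pm1$ from each chain, and no other nonzero entries.

While some row has a single nonzero entry, its variable is even, and we eliminate it. By counting, the remaining matrix has exactly two nonzero entries in each row and column. It splits into cycles, each of determinant $\pm2$, so $r$ is integral. Moreover, every odd coordinate lies in the support of the top pair of each chain.

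Let $\tau$ attain $f_i(\pi_k)$. Then $\kappa(\tau)=\chi_{\pi_k}r\le\chi_\tau r\le\kappa(\tau)$. So $\chi_\tau$ agrees with $\chi_{\pi_k}$ wherever $r>0$, and $\tau$ is as required. •

## 3. Routings

A *leaf graph* is a labelled graph with unit capacities whose terminals all have degree one. Denote its terminal set by $L$. A *routing* is a set of $|L|/2$ edge-disjoint trails pairing up the terminals.

To *split off* consecutive arcs $a,b$ of distinct edges is to replace them by one edge $ab$ with the product label. A routing of the new graph gives a routing of the old one with the same labels.

A potential is *rooted* if it equals $1$ on $L$. Its *slack* is $\kappa(\tau)-|L|$. The rooted potential $\tau_0$ with domain $L$ has slack at most zero.

(3.1) *Let $K$ be a leaf graph with one labelling, and let all rooted potentials have nonnegative slack. Suppose that some rooted potential of slack zero is defined at all inner vertices of odd degree. Then $K$ has a routing by non-zero trails.*

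If $K$ is inner eulerian, the second hypothesis holds with $\tau_0$. For $\mathbf Z_2$ that case is a known consequence of [CGG], observed by Churchley (see [Mc]). We give a direct proof for all groups.

**Proof.** All potentials in this proof are rooted. Subdividing an edge, or suppressing an inner vertex incident with just two non-loop edges, preserves the minimum cost, provided the product label is kept.

*I. A reduction.* Let $\tau$ have slack zero and domain $X$. Subdivide each edge of length $2$ by a vertex outside $X$. Now all edges inside $X$ have length $0$, and $|\delta X|=|L|$. Restricting $\tau$ shows that $|\delta X'|\ge|L|$ whenever $L\subseteq X'\subseteq X$.

By Menger's theorem there are $|L|$ edge-disjoint paths, one from each terminal, that run inside $X$ and end with the distinct edges of $\delta X$. Replace each path by one edge with the same label, and delete $X-L$.

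A path inside $X$ from a terminal to $x$ has label $\tau(x)$. So a potential of the new graph, extended by $\tau$ on $X$, keeps its cost, and all slacks remain nonnegative. Finally suppress the subdividing vertices. Degrees outside $X$ are unchanged. The number of edges has decreased if $X$ contains a non-isolated inner vertex.

By this reduction it suffices to treat inner eulerian graphs, in which all slacks are even. Take an inner eulerian counterexample with the fewest edges and no isolated vertices. Then every potential other than $\tau_0$ has slack at least $2$.

*II. Splitting off.* Edges joining two terminals are non-zero, since $\tau_0$ has nonnegative slack. So some arc $a$ leads from a terminal to an inner vertex $v$. By minimality, $\deg v\ge4$.

Let $b\ne\bar a$ leave $v$, and suppose that $ab$ is not a zero $L$-trail. Splitting off $a,b$ preserves the cost of $\tau_0$ and lowers any other cost by at most $4$. By minimality it makes some slack negative. Hence

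(8) there is a potential $\sigma$ of slack $2$ with $\ell_\sigma(a)=\ell_\sigma(b)=2$ and $\sigma(u)=\gamma(ab)$, where $u$ is the head of $b$.

At least one such $b$ exists. Otherwise, extending $\tau_0$ by $v\mapsto\gamma(a)$ would give negative slack. We may therefore choose $\tau$ of slack $2$ with $\ell_\tau(a)=2$ and with minimal domain.

Some arc $b=vu$ has $\ell_\tau(b)=0$. Otherwise, removing $v$ from the domain would lower the cost by $\deg v\ge4$. For this arc, $\tau(u)=\tau(v)\gamma(b)\ne\gamma(ab)$, so $ab$ is not a zero $L$-trail. Take $\sigma$ from (8). Then $\tau$ and $\sigma$ clash at $u$, and so $u$ is inner.

*Case 1: $\sigma(v)=\tau(v)$.* Both $\tau\sqcap\sigma$ and $\tau\sqcup\sigma$ are defined at $v$. By (7) both have slack $2$. As $\tau\sqcap\sigma$ is undefined at $u$, it contradicts the choice of $\tau$.

*Case 2: $\sigma(v)\ne\tau(v)$.* Now both $\tau\sqcap\sigma$ and $\tau\sqcup\sigma$ are undefined at $u$ and $v$. The two sides of (7) differ by $2$ on $a$ and by $2$ on $b$. Hence $\tau\sqcap\sigma=\tau\sqcup\sigma=\tau_0$, and (7) is an equality on all other edges. In particular, every edge other than $b$ with two inner ends has length $0$ under both $\tau$ and $\sigma$.

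Let $U$ be the set reached from $u$ along such edges. Both potentials are defined on $U$, and $\sigma(x)\tau(x)^{-1}$ is constant there. Since $\ell_\tau(b)\ne\ell_\sigma(b)$, we have $v\notin U$.

Let $\sigma',\sigma''$ be the restrictions of $\sigma$ to $L\cup U$ and to $X_\sigma-U$. On every edge, $\ell_{\sigma'}+\ell_{\sigma''}=\ell_\sigma+\ell_{\tau_0}$. So their slacks add up to $2$. Neither of them is $\tau_0$, a contradiction. •

Call a routing *complete* if it uses every edge of every component containing a terminal. The following observation is where elements of order two enter.

(3.2) *Let a closed trail $C$ be edge-disjoint from a non-zero trail $P$ and share a vertex with it. If $\gamma(C)$ is not of order two, then $C$ can be inserted into $P$, in one of its two directions, so that the result is non-zero.*

**Proof.** The order of $\gamma(C)$ does not depend on the starting vertex. If both insertions were zero, then $\gamma(C)=\gamma(C)^{-1}$. So $\gamma(C)=1$, and $P$ would be zero. •

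The next statement needs no assumption on the groups. Its proof counts a majority of the transitions at a vertex, a device used by McCarty for one signed graph [Mc, Lemma 3.2]. The exchange in Case 1 also appears in [EMM].

(3.3) *Let a leaf graph $K$ have two labellings. Suppose that for $i=1,2$ it has a complete routing with at most $z_i$ trails that are zero under $\gamma_i$. Then a single routing satisfies both bounds.*

**Proof.** We use induction on the number of edges. If no terminal has an inner neighbour, the routing is unique.

Otherwise let $a$ lead from a terminal to an inner vertex $v$, of degree $2n$. There are $2n-1$ arcs $b\ne\bar a$ leaving $v$, a loop contributing two. Let $K_b$ be obtained by splitting off $a,b$. Call $b$ *$i$-admissible* if $K_b$ has a complete routing with at most $z_i$ trails that are zero under $\gamma_i$. We show that at least $n$ arcs are $i$-admissible. Then some $b$ is admissible for both $i$, and induction applies to $K_b$.

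Fix $i$ and the given routing, and let $P=aP'$ be its trail containing $a$. The passages through $v$ pair up the arcs leaving $v$. The partner of $\bar a$ is admissible. It remains to find an admissible arc in each other pair $\{b,b'\}$.

*Case 1: the pair belongs to another trail.* Cut that trail at this passage into two legs $R,R'$, which leave $v$ by $b,b'$. The four legs $\bar a,P',R,R'$ can be paired in two new ways. Two legs form a zero trail exactly when their labels are equal.

If both new pairings contain a zero trail, then three labels coincide, so the old pairing contains a zero trail. If both contain two zero trails, then all four labels coincide, so the old pairing contains two. Hence one new pairing has no more zero trails than the old one, and $b$ or $b'$ is admissible.

*Case 2: the pair belongs to $P$.* Write $P=aCR$, where $C$ is a closed trail ending with $\bar b$, and $R$ starts with $b'$. If $P$ is zero or $a\bar CR$ is non-zero, then reversing $C$ shows that $b$ is admissible.

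Otherwise $\gamma_i(C)\ne\gamma_i(C)^{-1}$. Since $a\bar CR$ is zero, $aR$ is non-zero. Replace $P$ by $aR$ and pass to $K_{b'}$. If $C$ meets a trail of the routing there, insert it, using (3.2) if that trail is non-zero. If it meets none, it forms a component without terminals. In either event $b'$ is admissible. •

## 4. Maximum multiflows and node-demands

For $r\in\mathbf Z_+^T$ form a leaf graph $G(r)$ as follows. Replace each edge $e$ by $c(e)$ parallel copies. Attach $r(s)$ leaves to each $s\in T$ by edges of label $1$, and take these leaves as the terminals.

A potential $\tau$ of $G$, extended by $1$ on the leaves, has slack $\kappa(\tau)-\chi_\tau r$. Call a multiflow for the pair $\gamma_i,\gamma_i$ a *$\gamma_i$-multiflow*. By (6), (2.2) and (3.1):

(4.1) *Let $c$ be eulerian. If $r$ is an even vector in $Q_{f_i}$, or a vertex of $Q_{f_1}\cap Q_{f_2}$, then $r$ is the load vector of an integral $\gamma_i$-multiflow.* •

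The count in the next proof is that of [FKS]; see also [Ka2, Statement 7].

(4.2) *Let $r_i$ be the load vector of an integral $\gamma_i$-multiflow, $i=1,2$. Let $r^+$ and $r^-$ be the componentwise maximum and minimum of $r_1,r_2$. Then there is a half-integral multiflow with loads at most $r^+$ and value at least $r^-(T)/2$. If $G(r^+)$ is inner eulerian and (4) holds, it can be taken integral.*

**Proof.** We start with the last assertion. In $G(r^+)$ the $i$-th multiflow gives $r_i(T)/2$ edge-disjoint trails that are non-zero under $\gamma_i$. The unused edges decompose into trails pairing the unused leaves, and circuits.

Each of these circuits is a circuit of $G$ or consists of two copies of one edge, so its label is not of order two. Insert the circuits into the trails by (3.2) for as long as possible. Those left over lie in components without terminals. This gives a complete routing with at most $z_i:=(r^+(T)-r_i(T))/2$ zero trails.

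By (3.3), some routing has at least

$$r^+(T)/2-z_1-z_2=r^-(T)/2$$

good trails.

For the first assertion, double $c$ and both multiflows. The unused leaves now come in pairs attached to the same vertex, and we join each pair directly. The other unused edges come in parallel pairs. Each pair, traversed forth and back, is a closed trail of label $1$. So the same argument applies, and we halve the resulting multiflow. •

**Proof of Theorems 1 and 3.** Let $c$ be eulerian, and let $r$ be a vertex of $Q_{f_1}\cap Q_{f_2}$. By (4.1) we may apply (4.2) with $r_1=r_2=r$. The resulting half-integral multiflow has loads exactly $r$. This proves Theorem 3.

The intersection is bounded and contains the convex set of load vectors. Hence the two sets coincide. For arbitrary $c$, apply this to $2c$. Together with (2.1), this proves Theorem 1. •

**Proof of Theorem 2.** Every load vector satisfies $r(T)\le f_1(Z)+f_2(T-Z)$, so the value is at most $M/2$.

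First let $c$ be eulerian. The set functions $f_i(\cdot)$ are monotone, submodular and even, and they vanish on $\emptyset$. Apply the polymatroid intersection theorem [Ed] to their halves. It gives an even vector $x$ in both polymatroids with $x(T)=M$. Extend $x$ to an even base $r_i\ge x$ of the $i$-th polymatroid.

By (1) for $(A,B)$ and $(T,\emptyset)$, and since $r_i(T)=f_i(T)$,

$$f_i(A,B)\ge f_i(A)+f_i(T-B)-f_i(T)\ge r_i(A)-r_i(B).$$

So $r_i\in Q_{f_i}$. Now (4.1) and (4.2) give the required multiflows, because $r^+$ is even and $r^-\ge x$.

Next let $c$ be inner eulerian, with odd terminals $s_1,\dots,s_k$. Pass to the groups $\Gamma_i\times\mathbf Z$, giving the old labels second coordinate $0$. Add a terminal joined to each $s_j$ by a unit edge of label $(1,j)$ in both labellings. The new network is eulerian. Circuits through the new terminal have labels of infinite order, so (4) is preserved.

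Take two potentials attaining the new minimum $M'$. Each new edge is a good walk, so by (5) its two lengths add up to at least $2$. Restricting the potentials to $V$ and projecting them to the $\Gamma_i$ lengthens no old edge. Hence $M'\ge M+2k$. From an optimal multiflow of the new network delete the walks using new edges. This loses value at most $k$ and leaves the required multiflow in $G$.

The formula for arbitrary $c$ follows by doubling. •

For the special case stated after Theorem 2, let $\gamma_2$ encode the partition $\{s\},\{t\}$, and take potentials attaining $M$. If one domain contains both terminals, that potential costs at least $2k$ by (5). Otherwise each domain separates $s$ from $t$, and each potential costs at least $k$. So $M\ge2k$.

## 5. Algorithm and sharpness

**Proof of Theorem 4(i).** We first find a shortest good walk for given nonnegative edge lengths. Process the walks starting in $T$ in order of length, as in Dijkstra's algorithm, beginning with the trivial ones. Number the group elements as they appear. Give a walk whose labels have numbers $\alpha,\beta$ the vector $(1,\alpha,\beta,\alpha\beta)$.

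Discard a walk if its vector is spanned by those of the walks already stored at its last vertex. Otherwise store it and queue its one-arc extensions. At most four walks are stored at each vertex, so stored walks have fewer than $4|V|$ edges.

For a fixed continuation $R$ ending in $T$, the walk $WR$ is good exactly when $(\alpha-\alpha_R)(\beta-\beta_R)\ne0$, for suitable constants $\alpha_R,\beta_R$. This expression is linear in the vector of $W$. By induction on the number of edges of $W$, whenever $WR$ is good, so is $W'R$ for some stored $W'$ no longer than $W$. Hence a shortest good walk is stored.

This solves the separation problem for the linear program dual to the multiflow problem. So the ellipsoid method [GLS] computes $M/2$ in polynomial time.

By Theorem 2, $M/2$ is the integer optimum. If it is positive, one of two steps is possible. Either we can delete a good one-edge trail and lower the optimum by one, or we can split off two edges and preserve it. Both steps keep the graph inner eulerian and remove an edge. Trying all candidates and repeating yields an optimal packing. •

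The hardness proofs use one auxiliary problem:

(9) A graph has four pairwise non-adjacent vertices $s_1,t_1,s_2,t_2$ with $\deg s_j=\deg t_j=k_j$. Exactly two other vertices $u,v$ have odd degree. Are there $k_1$ paths from $s_1$ to $t_1$ and $k_2$ paths from $s_2$ to $t_2$, all edge-disjoint?

**Claim.** *Problem (9) is NP-complete.*

**Proof.** The reduction of Even, Itai and Shamir [EIS] shows that the following problem is NP-complete. In an acyclic digraph, find one $u$–$v$ path and $k_1$ paths from $s_1$ to $t_1$, all arc-disjoint. By adding new vertices, we may assume that $s_1$ is a source and $t_1$ a sink, both of degree $k_1$.

We use the balancing argument of [Vy]. Add a source $s_2$ and a sink $t_2$. Join them to the non-terminal vertices so that out-degree minus in-degree becomes $1$ at $u$, $-1$ at $v$, and $0$ at the others. The digraph stays acyclic, and its underlying graph is an instance of (9).

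After removing a directed solution, the remaining arcs decompose into $s_2$–$t_2$ paths. Conversely, a solution of (9) leaves a $u$–$v$ path and some circuits. Orienting all these paths and circuits gives an orientation with the original in-degrees. Two such orientations differ on a union of directed cycles, so they coincide. •

**Proof of Theorem 4(ii).** Let $\iota\in\Gamma_1$, say, have order two. Call edges of label $\iota$ *odd*, and edges of label $1$ *even*. Let $T=\{s,t\}$, and let $\gamma_2$ separate $s$ from $t$. The good walks are then the $s$–$t$ walks with an odd number of odd edges.

Given (9), make the edges at $s_2$ and $t_1$ odd and all others even. Add an odd edge $uv$. Identify $s_1,s_2$ into $s$, and $t_1,t_2$ into $t$. The graph is inner eulerian, and it has $k+1$ odd edges, where $k=k_1+k_2$.

Any $k$ edge-disjoint good trails use all edges at $s$ and $t$. Each contains exactly one odd edge, and $uv$ is unused. So each joins some $s_j$ to the corresponding $t_j$. Hence such trails exist exactly when (9) is solvable.

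For the second assertion take vertices $s,t,x,y,z,y',z'$ and even edges $sx,xt,xy,xy'$. Join each of the pairs $sy,yz,zt,sy',y'z',z't$ by one even and one odd edge. The following paths and their primed copies form a multiflow of value $5=\deg s$:

- the odd path $syxt$, with weight $1/2$;
- the two odd paths $syzt$ that start with an odd edge, each with weight $1/4$;
- the two odd paths $syzt$ that start with an even edge, each with weight $1/2$;
- the two odd paths $sxyzt$, each with weight $1/4$.

Suppose that ten good walks use each edge at most twice. Each crosses the ten-edge cut $\delta\{s,t,x\}$ at least twice. So each crosses it exactly twice, and all its edges are used twice. Since $|\delta\{y,z\}|=5$, exactly five walks visit $\{y,z\}$, and they avoid $\{y',z'\}$.

The five-edge $s$–$t$ cut $\delta\{s,x,y,y'\}$ shows that the edges $yz$ are also used twice. Thus five odd walks traverse odd edges six times in total, which is impossible. •

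**Proof of Theorem 5.** Given (9), add edges $s_1u$ and $s_2v$. Take two copies of the result and glue them at $s_1,t_1,s_2,t_2$. The new graph is eulerian. Let $U_1:=\{t_1,u,u'\}$ and $U_2:=\{t_2,v,v'\}$, where primes mark the second copy. Take the partitions

$$\{\{s_1,s_2\},\,U_1\cup U_2\}\quad\text{and}\quad\{\{s_1\}\cup U_2,\,\{s_2\}\cup U_1\}.$$

The good walks join $s_j$ to $U_j$. Let $w$ be $1$ on $s_1,t_1,s_2,t_2$ and $0$ on the other terminals. Then $wr\le N$, where $N$ is the sum of the degrees of these four vertices. A fractional or integral solution of (9) gives a multiflow of the same kind with $wr=N$, using the new edges as one-edge paths.

Conversely, let an integral multiflow have $wr=N$. Every edge at the four vertices is then an end edge of a trail, so each trail stays in one copy. In the first copy, the trails from $s_1$ carry $k_1+1$ units. Of these, $k_1$ end at $t_1$, so one ends at $u$. Deleting the edge $s_1u$ leaves an integral $s_1$–$t_1$ flow of value $k_1$. The same holds for the second commodity, and the two flows are edge-disjoint. Thus (9) is solvable, which proves NP-hardness.

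Now take the instance of (9) consisting of a circuit $xuyv$ and the edges

$$s_1x,\quad yt_1,\quad s_2x,\quad s_2y,\quad ut_2,\quad vt_2.$$

It has a fractional solution: give weight $1/2$ to the paths $s_1xuyt_1$ and $s_1xvyt_1$, and to the four three-edge paths from $s_2$ to $t_2$.

It has no integral solution. The $s_1$–$t_1$ path must avoid $s_2$ and $t_2$, so it is one of the two just listed. It then cuts off $ut_2$ or $vt_2$.

The construction turns this instance into a graph on 12 vertices. There the maximum of $wr$ over $Q_{f_1}\cap Q_{f_2}$ is $N$, and no integral multiflow attains it. So no optimal vertex is realized integrally. •

Finally, two labellings cannot be replaced by three. Assign to three source–sink pairs three different antipodal pairs of vertices of the cube $\{\pm1\}^3$, and partition the terminals by each coordinate. Walks non-zero in all three labellings then give the maximum three-commodity flow problem, whose optimal solutions need unbounded denominators [Ka1].
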